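# Size-independent linear control of platoons: one neighbor for each integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platoon of $N$ identical single-input single-output linear vehicles which keep a constant spacing using relative measurements of $p\ge1$ predecessors and $q\ge0$ followers. The controllers are linear, time-invariant, identical away from the two ends, and independent of $N$. We show that they can avoid both instability and exponential amplification of disturbances if and only if the vehicle has no pole in the open right half-plane and no imaginary-axis pole of multiplicity greater than $p+q$. In that case we construct controllers for which the $\mathcal H_\infty$ gain from the leader to every vehicle is at most $1+\varepsilon$ and the disturbance gain has the smallest possible order in $N$. For $p=1$, the limit on the number of integrators applies even to the response to the leader alone. For chains of integrators with bounded static gains tuned to $N$, polynomial amplification costs a factor $N$ in the position gain for each missing neighbor, up to logarithms.

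## 1. Introduction

A vehicle which sees only its neighbors can follow the leader without a steady-state error only if its open loop contains a model of the leader's motion [1]. A constant velocity requires two integrators and a constant acceleration requires three. The same integrators make long platoons hard to control. With two of them, identical predecessor-following controllers amplify disturbances exponentially [2]. With three, symmetric bidirectional control becomes unstable in a long platoon [3, 4].

The first obstacle can be avoided by coupling positions and velocities through different Laplacians [5, 6]. Herman, Martinec and Veerman [7] applied this idea to a vehicle with friction and integral action. Assuming two conjectures, they described the transient by two waves travelling in opposite directions. They expected the approach to work for other vehicles with two integrators.

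This raises the question of how far different Laplacians can go. We answer it for arbitrary single-input single-output linear vehicles, with linear time-invariant controllers which use relative measurements, are identical away from the ends, and do not depend on the platoon length. Suppose that each vehicle measures $p\ge1$ predecessors and $q$ followers. Then stability with subexponential amplification of disturbances is achievable exactly when the vehicle has no pole in the open right half-plane and each pole on the imaginary axis has multiplicity at most $p+q$ (Theorem 8). The zeros, the stable poles and the relative degree do not matter. Once one predecessor is measured, a neighbor behind counts as much as a neighbor in front.

The reason is a count of waves. Each integrator produces one slow wave, and $p+q$ neighbors can carry at most $p+q$ of them. For instance, if a third integrator is added to the vehicle of [7], every nearest-neighbor design in our class fails. One more neighbor on either side is enough to make the platoon string stable with respect to the leader.

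We also prove two complements. For $p=1$, the limit on the number of integrators persists when only the leader's maneuver is considered, as in [6, 7] (Theorem 10). For chains of integrators under static feedback, we find the price of evading the limit by tuning the gains to the platoon length (Theorem 11).

## 2. Model of the vehicles

The vehicles are indexed by $0,\dots,N$, and vehicle $0$ is an independently driven leader. Let $z_i$ be the position of vehicle $i$ minus its desired offset, so that $z_i=z_0$ in formation. The followers obey
$$z_i=P(s)(u_i+w_i),\tag{1}$$
where $u_i$ is the control input and $w_i$ is a disturbance. The function $P$ is real, rational and strictly proper, and it is realized minimally. An internal model added by the designer is counted as a part of $P$.

We assume that $P$ has a pole with $\operatorname{Re}s\ge0$. We write $n$ for the largest multiplicity of a pole of $P$ on the imaginary axis.

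Fix $p\ge1$ and $q\ge0$. The control law is
$$u_i=\sum_{j=-q}^{p}K_{i,j}(s)\,(z_{i-j}-z_i),\tag{2}$$
where terms with $i-j\notin\{0,\dots,N\}$ are omitted. Each controller is a finite-dimensional linear time-invariant system. Its inputs are the differences in (2) and, optionally, their derivatives of order less than the relative degree of $P$. The platoon of [7] has $p=q=1$ and
$$P=\frac1{s^2(s+a)},\qquad K_{i,1}=g_x(1-\rho_x)+g_v(1-\rho_v)s,\qquad K_{i,-1}=g_x\rho_x+g_v\rho_vs$$
for $i<N$.

A *design* specifies the controllers for every $N$. It is *size-independent* if, for some fixed $i_0$, the controller of vehicle $i$ depends only on $\min(i,i_0)$ and $\min(N-i,i_0)$. The interior vehicles then share one controller $(K_j)$, while a bounded number of vehicles at each end may use other ones.

For $z_0=0$ write (2) as $u=-\mathbf Kz$, with $z=(z_1,\dots,z_N)^T$. Let $a_i$ be the product of the characteristic polynomials of the vehicle and of the $i$th controller. The closed-loop characteristic polynomial is
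$$\Delta_N=a_1\cdots a_N\,\det(I+P\mathbf K).\tag{3}$$

Let $T_i$ be the transfer function from $z_0$ to $z_i$. Let $\gamma_N$ be the $\mathcal H_\infty$ norm from $w$ to $z$, with $\gamma_N=\infty$ if the platoon is not asymptotically stable. Using spacing errors as outputs would change $\gamma_N$ by at most a factor of order $N$.

The letters $C$ and $b$ denote positive constants independent of $N$, which may change from line to line. We write $\imath=\sqrt{-1}$.

## 3. Relation to previous works

We use two notions of acceptable growth. The first comes from [6, 7].

**Definition 1.** A design is *flock stable* if it is asymptotically stable for all large $N$ and $\sup_t|z_0(t)-z_N(t)|\le e^{o(N)}$ when the platoon starts from rest and $z_0(t)=t$ for $t\ge0$. It is *scalable* if $\gamma_N\le e^{o(N)}$.

The closest negative results concern particular couplings. The paper [2] covers $p=1$, $q=0$ and two integrators. The papers [3, 4] cover symmetric coupling with three or more integrators, and [8] covers high-order consensus with a single Laplacian. For two integrators and nearest neighbors, the need for symmetric position coupling is shown for circular systems in [7, 9] and by wave transfer functions in [10].

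On the positive side, double integrators with $p=q=1$ are treated without conjectures in [11, 12]. The serial consensus of Hansson and Tegling [13, 14] factors the closed loop of $n$ integrators into $n$ first-order consensus systems. On a directed path this is the case $p=n$, $q=0$. Pates [15] factors a nearest-neighbor platoon into upper and lower triangular parts by leaving only one integrator in the loop of the last vehicle. He also bounds the gain from the leader under predecessor following, for any number of integrators, with controllers whose bandwidths decrease along the platoon. Such controllers are outside our class.

Our construction borrows the product structure of [13, 15] and the low-gain regulator of [16]. Its new part is a correction at the tail which keeps the full internal model in every vehicle. This correction lets followers replace predecessors. To our knowledge, neither the general necessary condition nor a scalable size-independent design with $n\ge3$ and $p<n$ has appeared before. We do not use the conjectures of [6, 7].

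## 4. Analysis of the circular system

For a size-independent design, the state $x_i$ of an interior vehicle and its controller satisfies
$$\dot x_i=\sum_jA_jx_{i-j}+Bw_i,\qquad z_i=Hx_i,\tag{4}$$
where the sum is finite. Put $A(\kappa)=\sum_jA_j\kappa^{-j}$ and
$$\chi(s,\kappa)=\det(sI-A(\kappa)),\qquad h(s,\kappa)=H(sI-A(\kappa))^{-1}B.$$
For $\kappa=e^{\imath\phi}$ these functions describe one Fourier mode of the circular system. From (1) and (2),
$$\chi=a_i\Big(1+P\sum_jK_j(1-\kappa^{-j})\Big),\qquad h=\frac{a_iP}{\chi},$$
with $i$ any interior index. We need only two consequences:
$$\chi\text{ contains only the powers }\kappa^{-p},\dots,\kappa^{q},\qquad h(s,1)=P(s).\tag{5}$$

### 4.1. Stability of the circular system

The first lemma says that the slow waves of a stable circular system have finite velocities. It is a half-plane version of the multiplicity lemma for real-rooted polynomials [17].

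**Lemma 2.** *Let $\Psi(s,\phi)$ be a monic polynomial in $s$ whose coefficients are analytic in $\phi$ near $0$. Let $s_0\in\imath\mathbb R$ be a root of $\Psi(\cdot,0)$ of multiplicity $m$. If no root has positive real part for small real $\phi$, then the $m$ roots near $s_0$ satisfy $\nu_j(\phi)-s_0=O(\phi)$.*

*Proof.* The sums $\sigma_k(\phi)=\sum_j(\nu_j-s_0)^k$ are contour integrals of $(s-s_0)^k\partial_s\Psi/\Psi$. Hence they are analytic, and they vanish at $\phi=0$.

Write $\nu_j-s_0=\xi_j+\imath\omega_j$. Since all $\xi_j\le0$, we have $\sum|\xi_j|=-\operatorname{Re}\sigma_1=O(\phi)$. Therefore
$$\sum\omega_j^2=\sum\xi_j^2-\operatorname{Re}\sigma_2=-\phi\operatorname{Re}\sigma_2'(0)+O(\phi^2).$$
The left side is nonnegative for both signs of $\phi$, so the linear term vanishes. ∎

**Lemma 3.** *Assume (5). Let $s_0$ be a pole of $P$ which either lies in the open right half-plane, or lies on the imaginary axis and has multiplicity greater than $p+q$. Suppose that $\chi(s_0,\cdot)\not\equiv0$. Then there are $\theta>0$ and an interval of real $\phi$ on which $h(\cdot,e^{\imath\phi})$ has a pole with real part at least $\theta$.*

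*Proof.* Write $h=h_1/\chi_1$ in lowest terms in $\mathbb C[s,\kappa,\kappa^{-1}]$. Then $\chi_1$ divides $\chi$, so it can be taken monic in $s$. By (5), the multiplicity $m$ of $s_0$ as a root of $\chi_1(\cdot,1)$ is at least its multiplicity as a pole of $P$.

We claim that $\chi_1(\cdot,e^{\imath\phi})$ has a root with positive real part for some real $\phi$. This is clear if $\operatorname{Re}s_0>0$. Otherwise $m>p+q$, and if the claim failed, Lemma 2 would give $\chi_1(s_0,e^{\imath\phi})=O(\phi^m)$. Then $\kappa^p\chi(s_0,\kappa)$ would have a root of multiplicity greater than $p+q$ at $\kappa=1$. This is impossible for a nonzero polynomial of degree at most $p+q$.

By continuity, the unstable root persists on an interval of $\phi$. The coprime polynomials $h_1$ and $\chi_1$ have finitely many common zeros. On a smaller interval the root is therefore a pole of $h$. ∎

### 4.2. Consequences for the path system

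A disturbance in the middle of the platoon needs a time of order $N$ to have an appreciable effect at the ends. Until then, the instability of Lemma 3 develops freely. We use the usual series estimate for the speed of propagation [18].

**Theorem 4.** *Suppose that $P$ has a pole in the open right half-plane or that $n>p+q$. Then every size-independent design has $\gamma_N\ge e^{bN}$ for all large $N$.*

*Proof.* Let $s_0$ be an offending pole. If $\chi(s_0,\cdot)\equiv0$, then $s_0I-A(\kappa)$ has a nonzero null vector whose entries are Laurent polynomials. Its coefficients form a finitely supported eigenvector of (4) with eigenvalue $s_0$. This vector fits into the interior of any long platoon, so $\gamma_N=\infty$. We may therefore apply Lemma 3.

Consider first the infinite chain (4), $i\in\mathbb Z$, starting from rest. Apply the disturbance $e^{-t}$ to one vehicle and call the response $z^\infty$. Its spatial Fourier transform $y(t,\phi)$ has the Laplace transform $h(s,e^{\imath\phi})/(s+1)$.

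For each $\phi$ in the interval of Lemma 3, $y(\cdot,\phi)$ is an exponential polynomial with an exponent of real part at least $\theta$. Its translates span a finite-dimensional space, on which all norms are equivalent. Hence
$$\int_t^{t+1}|y(\tau,\phi)|^2d\tau\ge b(\phi)e^{2\theta t},\qquad b(\phi)>0.$$
Parseval's identity and Fatou's lemma give
$$\int_0^t\|z^\infty(\tau)\|^2d\tau\ge e^{\theta t}\quad\text{for all large }t.\tag{6}$$

Now apply the same disturbance to vehicle $\lfloor N/2\rfloor$ of the finite platoon. The state matrices of the two systems are banded, and their norms are at most some $\Lambda$ independent of $N$. Their $k$th powers agree on the input vector for all $k\le k_N$, where $k_N\ge bN$. The impulse responses therefore differ by at most
$$C\sum_{k>k_N}\frac{(\Lambda t)^k}{k!}\le C\,2^{-k_N}e^{2\Lambda t}.\tag{7}$$
This is exponentially small in $N$ up to a time $t_N$ proportional to $N$. By (6), the finite platoon's response has $L^2$ norm at least $e^{\theta t_N/2}-1$, while the input has norm less than one. ∎

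**Remark 5.** The proof uses only (4), (5) and the fixed equations at the ends. It therefore also covers periodically repeated controllers and communication. Group the vehicles into identical cells, each coupled only to the adjacent cells. Suppose that a cell passes $p$ scalar linear functions of its state rearward and $q$ forward, as measurements or as messages. Then $\operatorname{rank}A_1\le p$ and $\operatorname{rank}A_{-1}\le q$, which gives the first part of (5). If all measurements are relative, a disturbance common to all vehicles leaves the controllers at rest, which gives the second part. Thus $n$ cannot exceed the number of scalar signals exchanged by two adjacent cells.

## 5. Transients in the path system

In Sections 5.1 and 5.2 we assume that $P$ has no pole in the open right half-plane and that $n\le p+q$. By ignoring some neighbors we may assume that $p+q=n$, still with $p\ge1$. We build a platoon with $p$ fast waves travelling away from the leader and $q$ slow waves travelling back.

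### 5.1. A single wave

Let $Z$ be the set of imaginary-axis poles of $P$, with multiplicities $n_\zeta$. Put
$$D=\prod_{\zeta\in Z}\Big(\frac{s-\zeta}{s+1}\Big)^{n_\zeta},\qquad Q=PD,\qquad \Phi(s)=Q(s)\sum_{\zeta\in Z}\frac1{Q(\zeta)(s-\zeta)}.$$
These functions are real, $Q$ is stable, and $Q(\zeta)\ne0$.

The function $\Phi-\sum_\zeta(s-\zeta)^{-1}$ is bounded in the closed right half-plane, and each $(s-\zeta)^{-1}$ has nonnegative real part there. We can therefore fix $c_0>0$ such that $\operatorname{Re}c_0\Phi\ge-1/4$ in that half-plane. Define
$$F_c=\frac{c\Phi}{1+c\Phi}\quad(0<c\le c_0),\qquad F=F_{c_0}.$$
Near $\zeta\in Z$ we have $F_c(s)=1-(s-\zeta)/c+O((s-\zeta)^2)$. Thus $F_c$ is one step of a wave with velocity $c$ vehicles per second.

**Lemma 6.** *Let $0<c\le c_0$.*

1. *$F_c$ and $F_c/Q$ are stable and strictly proper, $F_c=1$ on $Z$, and $\|F_c\|_\infty\le1$.*
2. *$F_c$ is a power series in $F$ with nonnegative coefficients whose sum is one.*
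3. *The impulse responses of $F^k$, $k\ge1$, have uniformly bounded $L^1$ norms.*

*Proof.* In the closed right half-plane, $\operatorname{Re}(1+c\Phi)\ge3/4$. The poles on $Z$ cancel in both $F_c$ and $F_c/Q$, and
$$1-|F_c|^2=(1+2c\operatorname{Re}\Phi)\,|1-F_c|^2\ge\tfrac12|1-F_c|^2.\tag{8}$$
This proves 1. Statement 2 follows from $F_c=\lambda F/(1-(1-\lambda)F)$, where $\lambda=c/c_0$.

For 3 we use a standard argument from the maximum-norm theory of difference schemes [19]. Put $\psi_k(\omega)=e^{\imath k\omega/c_0}F(\imath\omega)^k$, so that
$$|\psi_k'|=k|F|^{k-1}|F'+F/c_0|.$$
Near $\zeta\in Z$, inequality (8) gives $|F(\imath\omega)|\le e^{-b|\imath\omega-\zeta|^2}$, and the expansion of $F$ gives $|F'+F/c_0|\le C|\imath\omega-\zeta|$. Away from $Z$ we have $|F|\le1-b$ and $|F|+|F'|\le C/(1+|\omega|)$. Hence
$$\|\psi_k\|_2^2\le Ck^{-1/2},\qquad\|\psi_k'\|_2^2\le Ck^{1/2}.$$
Let $f$ be the inverse Fourier transform of $\psi_k$, which is a translate of the impulse response of $F^k$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
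$$\|f\|_1^2\le\int\frac{dt}{k+t^2}\int(k+t^2)|f|^2dt\le C.\qquad∎$$

### 5.2. Waves and their reflections

Choose $0<\delta\le1/2$, and put $c_k=c_0\delta^k$ and $G_k=F_{c_k}$ for $k=1,\dots,n$. Let $J$ be the $N\times N$ matrix with ones on the subdiagonal, let $\mathbf 1$ be the vector of ones, and let $e_N$ be the last unit vector. Define
$$V=\prod_{k\le p}(I-G_kJ),\qquad U=\prod_{l>p}(I-G_lJ^T),$$
$$S_f=\prod_{k\le p}(1-G_k),\qquad S_r=\prod_{l>p}(1-G_l),\qquad S=S_fS_r,\qquad d=U\mathbf 1-S_r\mathbf 1.$$
Only the last $q$ entries of $d$ can be nonzero. The closed loop we want is
$$U\big[V(z-z_0\mathbf 1)+S_fz_0\mathbf 1\big]-S_fz_N\,d=SPw.\tag{9}$$
The term with $d$ is the correction at the tail.

We first check that (9) comes from a law of the form (2). The $i$th entry of the bracket depends on $z_{i-p},\dots,z_i$, where negative indices are replaced by $0$. Also, $d_i\ne0$ implies $N<i+q$. Row $i$ of (9) therefore contains only the allowed neighbors.

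If all positions equal $z_0$, each row of the left side equals $Sz_0$, thanks to the correction. So row $i$ has the form
$$Sz_i+\sum_{j\ne0}X_{i,j}(z_i-z_{i-j})=SPw_i.\tag{10}$$
Each $X_{i,j}$ is a polynomial in $G_1,\dots,G_n$ without a constant term. It depends only on $j$, $\min(i,p)$ and $\min(N-i,q)$. Equation (10) is the same as (1), (2) with
$$K_{i,j}=\frac{X_{i,j}}{SP}=\frac{X_{i,j}/Q}{S/D}.\tag{11}$$
By Lemma 6, the numerator on the right is stable and proper. The denominator is stable because $S$ vanishes to order $n$ on $Z$, and it equals one at infinity. Thus (11) is a proper size-independent design which uses positions only. We realize the controller of each vehicle minimally.

The matrix of (9) is
$$M=UV-S_f\,d\,e_N^T=S(I+P\mathbf K).$$
To invert it, put $\alpha_k=\prod_{j\ne k}c_k/(c_k-c_j)$. Here $j$ runs over the one of the groups $\{1,\dots,p\}$ and $\{p+1,\dots,n\}$ which contains $k$. For $1\le i\le N$ define
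$$t_i=\sum_{k\le p}\alpha_kG_k^i,\qquad \ell_i=\sum_{k\le p<l}\alpha_k\alpha_l\frac{c_l}{c_k+c_l}\,F_{c_k+c_l}\,G_l^{N-i}\big(1-(G_kG_l)^i\big).\tag{12}$$
The function $t_i$ describes the direct waves from the leader, and $\ell_i$ describes the waves generated at the tail.

**Lemma 7.** *With $\ell=(\ell_1,\dots,\ell_N)^T$,*
$$\det M=1-\ell_N,\qquad T_i=t_i+\frac{\ell_it_N}{1-\ell_N},\qquad M^{-1}=\Big(I+\frac{\ell e_N^T}{1-\ell_N}\Big)V^{-1}U^{-1}.\tag{13}$$

*Proof.* We have $(1-G_k)(I-G_kJ)^{-1}=(I+c_k\Phi(I-J))^{-1}$. Within each nonempty group, partial fractions give
$$\prod_k(1+c_kx)^{-1}=\sum_k\alpha_k(1+c_kx)^{-1},\qquad\sum_k\alpha_k=1.$$
Hence, for $q\ge1$,
$$S_fV^{-1}=\sum_{k\le p}\alpha_k(1-G_k)\sum_{j\ge0}G_k^jJ^j,\qquad S_rU^{-1}=\sum_{l>p}\alpha_l(1-G_l)\sum_{j\ge0}G_l^j(J^T)^j.\tag{14}$$
For $q=0$ the first formula still holds, while $U=I$ and $d=\ell=0$.

Summing geometric series gives
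$$(S_fV^{-1}\mathbf 1)_i=1-t_i,\qquad(U^{-1}d)_i=\sum_{l>p}\alpha_lG_l^{N-i+1}.$$
Direct substitution shows that
$$\frac{(1-G_k)G_l}{1-G_kG_l}=\frac{c_l}{c_k+c_l}F_{c_k+c_l},\qquad\frac{(1-G_k)(1-G_l)}{1-G_kG_l}=1-F_{c_k+c_l}.\tag{15}$$
One more geometric sum and the first identity in (15) yield $S_fV^{-1}U^{-1}d=\ell$.

Thus $M=UV(I-\ell e_N^T)$, which gives the formulas for $\det M$ and $M^{-1}$. For $w=0$, multiplying (9) by $V^{-1}U^{-1}$ gives $z_i=t_iz_0+\ell_iz_N$. The formula for $T_i$ follows. ∎

For $p=q=1$ we obtain
$$T_N=\frac{G_1^N}{1-\vartheta+\vartheta(G_1G_2)^N},\qquad\vartheta=\frac{c_2}{c_1+c_2}F_{c_1+c_2}.$$
Near $Z$, a round trip multiplies the signal by $-\vartheta/(1-\vartheta)\approx-c_2/c_1$. This agrees with the attenuation by the ratio of the signal velocities found in [6, 7].

### 5.3. The criterion

**Theorem 8.** *A scalable size-independent design (2) exists if and only if both of the following hold:*

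I. *$P$ has no pole in the open right half-plane.*

II. *$n\le p+q$.*

*If they hold, then for each $\varepsilon>0$ there is a size-independent design, using relative positions only, with the following properties for all $N\ge1$ and $1\le i\le N$.*

(a) *All closed-loop poles have real part at most $-b/N$.*

(b) *$\|T_i\|_\infty\le1+\varepsilon$. The peak-to-peak gain of $T_i$ is at most $C$.*

(c) *$\gamma_N\le CN^n$.*

(d) *If $P$ has at least two integrators, the response to $z_0(t)=t$ from rest satisfies $|z_0(t)-z_i(t)|\le CNe^{-bt/N}$. In particular, the design is flock stable.*

*Proof.* Necessity is Theorem 4. For sufficiency we use (11) with a small $\delta$.

In each group, the largest velocity has $\alpha_k=1+O(\delta)$ and the others have $\alpha_k=O(\delta)$. Moreover, $c_l/(c_k+c_l)\le\delta$ for $k\le p<l$. Regard the expressions (12) as polynomials in the functions $F_c$. The absolute values of their coefficients sum to at most $1+O(\delta)$ for $t_i$ and $O(\delta)$ for $\ell_i$, uniformly in $i$ and $N$.

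Fix $\delta$ so small that the second sum is at most $1/2$, and that the corresponding sum for
$$T_i=t_i+\ell_it_N\sum_{j\ge0}\ell_N^j$$
is at most $1+\varepsilon$.

(a) Only finitely many functions $F_c$ occur, and their derivatives are bounded in a half-plane $\operatorname{Re}s\ge-\sigma_0$ with $\sigma_0>0$. Hence $|F_c|\le1+C\sigma$ for $\operatorname{Re}s\ge-\sigma$ and $0\le\sigma\le\sigma_0$. The polynomials (12) have degree at most $2N+1$. For a small $b$ we therefore get
$$|\ell_i(s)|\le3/4,\qquad|T_i(s)|\le C\qquad\text{for }\operatorname{Re}s\ge-b/N.\tag{16}$$
In this half-plane the poles of the vehicle are the zeros of $D$. By (11), the poles of each single-output controller are among the zeros of $S/D$, counting multiplicities. So $S/a_i$ is analytic there. By (3) and (13),
$$1-\ell_N=\Delta_N\prod_i(S/a_i).$$
Thus $\Delta_N$ has no zero in the half-plane.

(b) By Lemma 6, $T_i$ is a power series in $F$ whose coefficients have absolute sum at most $1+\varepsilon$. Both claims follow from the bounds on $F^k$ in that lemma.

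(c) Let $\operatorname{Re}s\ge0$. The matrix $V^{-1}U^{-1}$ is a product of $n$ matrices with entries of modulus at most one, so its entries are at most $N^{n-1}$. Since $|\ell_i|\le1/2$, formula (13) gives $\|M^{-1}\|\le2N^n$. The transfer matrix from $w$ to $z$ is $SPM^{-1}$, and $SP=Q\,S/D$ is stable.

(d) By (9), $1-T_i=S\,(M^{-1}\mathbf 1)_i$, which vanishes to order $n\ge2$ at the origin. The Laplace transform $(1-T_i)/s^2$ of $z_0-z_i$ is therefore analytic for $\operatorname{Re}s\ge-b/N$. Inverting it along the boundary line and using (16), we get
$$|z_0(t)-z_i(t)|\le Ce^{-bt/N}\int\frac{d\omega}{\omega^2+b^2/N^2}\le CNe^{-bt/N}.\qquad∎$$

By (d), the total absolute error $\sum_i\int_0^\infty|z_0-z_i|\,dt$ is $O(N^3)$. This is the order predicted in [7]. Nearest-neighbor control thus attains it for every vehicle with two integrators and otherwise stable dynamics, including non-minimum-phase vehicles.

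### 5.4. Scaling of the disturbance gain

The exponent in (c) cannot be lowered by measuring more neighbors.

**Lemma 9.** *Under condition I, every size-independent design, with any fixed $p$ and $q$, has $\gamma_N\ge bN^n$ for large $N$.*

*Proof.* Let $\zeta\in\imath\mathbb R$ be a pole of multiplicity $n$. Apply $w_i=e^{\zeta t}$ to all followers for $0\le t\le t_N$, with $z_0=0$. An uncontrolled vehicle responds with $|z^*(t)|\ge bt^n$ for large $t$.

Let all followers perform this motion with their controllers at rest. This solves the platoon equations except at the first $p$ vehicles, which see the leader. There the defect is $O(1+t^n)$. By the series estimate (7), its effect on the vehicles $i\ge N/2$ is exponentially small when $t_N$ is a small multiple of $N$. Hence $\gamma_N^2\ge bNt_N^{2n+1}/(Nt_N)$. ∎

## 6. Flock stability with a single predecessor

Theorem 4 uses a disturbance inside the platoon. It leaves open whether the leader's maneuver alone could avoid the growing waves. We now exclude this for $p=1$, which includes the architecture of [6, 7].

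**Theorem 10.** *Let $p=1$, and let $P$ have $n_0\ge q+2$ integrators. Then no size-independent design is flock stable.*

*Proof.* Suppose that a flock stable design exists. Let it be asymptotically stable for $N\ge N_0$, where $N_0>2i_0$.

Multiply the equation of vehicle $i$ by $a_i$. The result is a polynomial Hessenberg system with determinant $\Delta_N$. Cramer's rule gives
$$T_N=\frac{l_1\cdots l_N}{\Delta_N},\qquad l_i=a_iPK_{i,1}.$$
The row sums $a_i$, which include the coefficient of $z_0$, are divisible by $s^{n_0}$. Since $\Delta_N(0)\ne0$, it follows that $T_N=1+O(s^{n_0})$. In particular, $l_i(0)\ne0$. Thus $R_N=1/T_N$ is analytic in a disc about the origin which does not depend on $N$, and it has no zeros in the right half of that disc.

*Step 1: a recurrence in $N$.* Set $z_N=1$ and solve successively for $z_{N-1},\dots,z_0=R_N$. Each interior step applies the same matrix of size $q+1$, which is analytic at $s=0$. By the Cayley–Hamilton theorem, $(R_N)_{N\ge N_0}$ satisfies a linear recurrence over the field of rational functions.

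Let $\mu(s,x)$ be the monic polynomial of the minimal such recurrence, and let $m\le q+1$ be its degree. Its roots are bounded near $s=0$, so its coefficients are analytic there. Let $\rho(s)$ be the maximum of $1$ and the moduli of these roots.

Since $R_N=1+O(s^{n_0})$, we have $\mu(s,1)=O(s^{n_0})$. So $R_N-1$ solves the recurrence with forcing and initial values of size $O(s^{n_0})$. Factoring it into $m$ first-order recurrences gives, for small $s$,
$$|R_N(s)-1|\le C|s|^{n_0}N^m\rho(s)^N.\tag{17}$$

By minimality, the Hankel matrix $(R_{N_0+i+j})_{0\le i,j<m}$ has a nonzero determinant. Its inverse is therefore $O(|s|^{-K})$ for some $K\ge1$. Increasing $N_0$ by one multiplies this matrix by the companion matrix of $\mu$. Hence, for small $s\ne0$ with $\rho(s)>1$,
$$\max_{0\le k\le2m}|R_{N+k}(s)|\ge b|s|^K\rho(s)^N.\tag{18}$$

*Step 2: growth along the real axis.* The loop is strictly proper. So for a sufficiently large $\Omega$ and $|s|\ge\Omega$, the recursion gives $|z_{i-1}|\ge2\max_{j\ge i}|z_j|$. Thus $|T_N(s)|\le2^{-N}$ there. Flock stability gives
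$$|T_N(s)|\le1+e^{o(N)}|s|^2/\operatorname{Re}s\qquad(\operatorname{Re}s>0).$$
Apply the maximum principle to $2^{Ns/\Omega}T_N(s)$ on $\{\operatorname{Re}s\ge1/N,\ |s|\le\Omega\}$. It shows that this function is at most $e^{o(N)}$ in modulus. Comparison with (17) yields
$$\rho(s)\ge2^{s/\Omega}\quad\text{for small }s>0.\tag{19}$$
If $m=1$, the only root of $\mu$ is $1+O(s^2)$, contrary to (19). Hence $m\ge2$ and $n_0\ge m+1\ge3$.

*Step 3: the case $\rho(0)>1$.* Let $r_N$ be the smallest radius with $\max_{|s|=r_N}|R_N-1|=1$. By (18), this radius exists and is at most $e^{-bN}$ for infinitely many $N$.

The Taylor coefficients of $R_N(r_N\sigma)-1$ are at most one in modulus. By (17) on a fixed disc, the $j$th coefficient is also at most $e^{CN}(Cr_N)^j$. A subsequence of $R_N(r_N\sigma)$ therefore converges locally uniformly to a nonconstant polynomial of the form $1+O(\sigma^3)$.

By Hurwitz's theorem, the reciprocals $x_j$ of its roots have $\operatorname{Re}x_j\le0$. The two missing coefficients give $\sum x_j=\sum x_j^2=0$. The first equality makes every $x_j$ imaginary, and the second then makes every $x_j$ zero. This is a contradiction.

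*Step 4: the case $\rho(0)=1$.* Consider the nonconstant roots of $\mu$ which have modulus one at $s=0$. Their Puiseux expansions have the form $x(0)(1+\beta s^\tau+\cdots)$ with $\beta\ne0$. Let $\tau>0$ be the smallest exponent which occurs. By (19), such roots exist and $\tau\le1$. Clearly $\log\rho(s)\le C|s|^\tau$.

There is a ray in the open right half-plane on which $\log\rho(s)\ge b|s|^\tau$ for small $s$. For $\tau=1$ this is (19). For $\tau<1$, every determination of $s^\tau$ occurs in some root, and these determinations sum to zero. So on all but finitely many rays, one value of $\beta s^\tau$ has positive real part.

Put $\epsilon_N=(\log N/N)^{1/\tau}$ and
$$v_{N,k}(\sigma)=\frac{\log|R_{N+k}(\epsilon_N\sigma)|}{\log N},\qquad0\le k\le2m.$$
On each bounded part of $\operatorname{Re}\sigma>0$ these functions are harmonic for large $N$. Since $n_0\ge m+1$ and $\tau\le1$, inequality (17) gives
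$$|R_{N+k}(\epsilon_N\sigma)-1|\le C(|\sigma|\log N)^{n_0}N^{-1+C|\sigma|^\tau}.$$
Hence the $v_{N,k}$ are locally bounded above and tend to zero on a small half-disc. By Harnack's compactness theorem and the identity theorem, they tend to zero on the whole open right half-plane.

On the ray found above, however, (18) gives
$$\max_kv_{N,k}(\sigma)\ge b|\sigma|^\tau-K/\tau-o(1).$$
The right side has a positive limit when $|\sigma|$ is large. This is a contradiction. ∎

Consider a vehicle with $n\ge2$ integrators and otherwise stable dynamics which measures one predecessor. By Theorems 8 and 10, it admits a flock stable size-independent design exactly when it also measures at least $n-1$ followers.

## 7. Tuning of the gains to the platoon length

A designer who knows $N$ can evade condition II by making some gains small. We determine how small for $P=s^{-n}$ with static feedback from the relative states:
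$$z^{(n)}+\sum_{r=0}^{n-1}L_rz^{(r)}=w\qquad(z_0=0).\tag{20}$$
The Laplacians $L_r$ may all be different. Each uses $p$ predecessors and $q$ followers, with identical gains except at a bounded number of vehicles at the ends. All gains may depend on $N$, but they are bounded uniformly in $N$. Let $g_N$ be the largest modulus of an interior position gain.

**Theorem 11.** *Let $k=p+q<n$. For large $N$, every asymptotically stable system (20) in such a family satisfies*
$$g_N\le C\Big(\frac{\log(N+\gamma_N)}{N}\Big)^{n-k}.$$
*Conversely, there is such a family with $g_N\ge bN^{-(n-k)}$ and $\gamma_N\le CN^n$.*

*Proof.* Expand
$$\chi(s,e^{\imath\phi})=s^n+\sum_{r<n,\ j\ge1}\chi_{r,j}s^r\phi^j,$$
where $|\chi_{r,j}|\le C^j/j!$. Put
$$\eta=\max_{r+j<n}|\chi_{r,j}|^{1/(n-r-j)}\le C.$$
The numbers $\chi_{0,1},\dots,\chi_{0,k}$ determine the $k$ position gains through a fixed Vandermonde system. Hence $g_N\le C\eta^{n-k}$. It remains to bound $\eta$, and we may assume that $\eta\ge1/N$.

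Consider the function $\eta^{-n}\chi(\eta\sigma,e^{\imath\eta\psi})$. It is monic of degree $n$ in $\sigma$ and equals $\sigma^n$ at $\psi=0$. Its coefficients of $\psi^j$ are bounded by $C^j/j!$, and some coefficient of total degree less than $n$ has modulus one. The functions with these properties form a compact family.

Each member of the family has a root with $\operatorname{Re}\sigma>0$ for some real $\psi$. Otherwise Lemma 2 would make the coefficient of $\sigma^r$ of order $O(\psi^{n-r})$ for every $r$. By continuity and compactness, $\chi(\cdot,e^{\imath\phi})$ has a root $\nu$ with $\operatorname{Re}\nu\ge b\eta$ on an interval of $\phi$ of length $b\eta$.

We now repeat the proof of Theorem 4 with uniform constants. The function $y(t,\phi)$ there has the Laplace transform $1/((s+1)\chi)$. It solves a monic differential equation of order $n+1$ with bounded coefficients. A bounded linear combination of $y,\dots,y^{(n)}$ equals $e^{\nu t}$. By compactness of the set of coefficients,
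$$\int_t^{t+1}|y|^2d\tau\ge be^{2t\operatorname{Re}\nu}.$$
The estimate (7) is also uniform. Therefore $\gamma_N+1\ge b\sqrt\eta\,e^{b\eta N}$, which gives $\eta\le C\log(N+\gamma_N)/N$.

For the converse, take the matrices of Section 5.2 with $k$ waves, $\Phi=1/s$ and a fixed small $\delta$. The bounds $|\ell_i|\le1/2$ and $\|M^{-1}\|\le2N^k$ hold as before for $\operatorname{Re}s\ge0$.

Put $\pi(s)=\prod_{l=1}^k(s+c_l)$, so that $\pi S=s^k$. Each $X_{i,j}$ is affine in each $G_l$ and has no constant term. Hence $\pi X_{i,j}$ is a polynomial of degree less than $k$. For a parameter $0<\lambda\le1$, the controllers
$$K_{i,j}=(s+\lambda)^{n-k}\pi X_{i,j}$$
thus have the form (20) with bounded gains. At $s=0$ all $G_l$ equal one, so $|X_{i,p}(0)|=1$ in the interior and $g_N\ge b\lambda^{n-k}$. The closed-loop polynomial matrix is
$$(s+\lambda)^{n-k}\pi\,\big(M-ES\,I\big),\qquad E=1-\Big(\frac s{s+\lambda}\Big)^{n-k}.$$

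Let $\operatorname{Re}s\ge0$. By (14) and the second identity in (15), the entries of $SV^{-1}U^{-1}$ are at most $C|s|$. By (13), the same holds for $SM^{-1}$. Since $|E|\le n\lambda/|s+\lambda|$, we get $\|ESM^{-1}\|\le CN\lambda$.

Take $\lambda=b/N$ with $b$ so small that this norm is at most $1/2$. Then the closed loop is asymptotically stable and $\gamma_N\le C\lambda^{-(n-k)}N^k\le CN^n$. ∎

## 8. Conclusion

We characterized the linear single-input single-output vehicles for which size-independent linear relative feedback can avoid both instability and exponential amplification. They must have no pole in the open right half-plane, and they need as many neighbors as the largest multiplicity of a pole on the imaginary axis. The two waves of [6, 7] are the case of two integrators and two neighbors. In general the platoon carries $n$ waves, and making those which travel toward the leader sufficiently slow keeps their reflections small.

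Several questions remain open. Our construction assumes an exact vehicle model, and its constants are not optimized. We do not know whether Theorem 10 extends to $p\ge2$, or whether the logarithm in Theorem 11 is needed.

## References

[1] P. Wieland, R. Sepulchre, F. Allgöwer, An internal model principle is necessary and sufficient for linear output synchronization, Automatica 47 (2011).

[2] P. Seiler, A. Pant, K. Hedrick, Disturbance propagation in vehicle strings, IEEE Trans. Automat. Control 49 (2004).

[3] P. Barooah, J. P. Hespanha, Error amplification and disturbance propagation in vehicle strings with decentralized linear control, IEEE Conf. on Decision and Control, 2005.

[4] S. K. Yadlapalli, S. Darbha, K. R. Rajagopal, Information flow and its relation to stability of the motion of vehicles in a rigid formation, IEEE Trans. Automat. Control 51 (2006).

[5] H. Hao, P. Barooah, Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin, arXiv:1011.0791.

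[6] C. E. Cantos, J. J. P. Veerman, Transients in the synchronization of oscillator arrays, arXiv:1308.4919.

[7] I. Herman, D. Martinec, J. J. P. Veerman, Transients of platoons with asymmetric and different Laplacians, arXiv:1504.06075.

[8] E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, Automatica 153 (2023).

[9] C. E. Cantos, J. J. P. Veerman, D. K. Hammond, Signal velocity in oscillator arrays, Eur. Phys. J. Special Topics 225 (2016).

[10] D. Martinec, I. Herman, M. Šebek, On the necessity of symmetric positional coupling for string stability, IEEE Trans. Control Netw. Syst. 5 (2018).

[11] I. Herman, S. Knorn, A. Ahlén, Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling, arXiv:1604.00868.

[12] A. Farnam, A. Sarlette, String stability towards leader thanks to asymmetric bidirectional controller, arXiv:1603.05498.

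[13] J. Hansson, E. Tegling, A closed-loop design for scalable high-order consensus, IEEE Conf. on Decision and Control, 2023.

[14] J. Hansson, E. Tegling, Performance bounds for multi-vehicle networks with local integrators, IEEE Control Syst. Lett. 8 (2024).

[15] R. Pates, Exploiting heterogeneity in the decentralised control of platoons, arXiv:2406.07271.

[16] E. J. Davison, Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem, IEEE Trans. Automat. Control 21 (1976).

[17] D. Alekseevsky, A. Kriegl, M. Losik, P. W. Michor, Choosing roots of polynomials smoothly, Israel J. Math. 105 (1998).

[18] E. H. Lieb, D. W. Robinson, The finite group velocity of quantum spin systems, Comm. Math. Phys. 28 (1972).

[19] P. Brenner, V. Thomée, L. B. Wahlbin, Besov Spaces and Applications to Difference Methods for Initial Value Problems, Lecture Notes in Math. 434, Springer, 1975.
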